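\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm, amsfonts, amssymb, amsmath, enumitem, natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Po}{\widetilde{\Pi}}

\title{On a Short Proof of Freedman's Inequality\\ with the Missing Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of Kuchibhotla's refinement of
Freedman's inequality for supermartingales whose increments are bounded above.
The binomial bound, the Poisson bound, and the constant $e^2/2$ are all obtained
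under the original hypotheses. The proof applies Ville's inequality to an
explicit supermartingale, and each moment comparison that it needs is read off
from the sign of the error in quadratic interpolation.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Exponential tail bounds, even when optimized, can overestimate a probability by
an unbounded factor. For a standard normal variable at a large level $x$, this
factor is of order $x$. One way to recover the ``missing
factor''~\citep{talagrand1995}, developed by \citet{pinelis1998} and
\citet{bentkus2004}, is to replace the test function $e^{\lambda(y-x)}$ in
Markov's inequality by the smaller function
\begin{equation}\label{eq:test-function}
f_{\lambda}(y) := \left(1+\frac{\lambda}{2}(y-x)\right)_+^2,\qquad \lambda\ge0.
\end{equation}
For increments bounded above by $1$, with non-random bounds on their conditional
variances, the method rests on the following known results.
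\begin{enumerate}
\item The expected test function can only increase when an increment is replaced
by a suitable two-point variable; see \citet[Lemma 4.4]{bentkus2004} and
\citet[Lemma 3.2]{pinelis2006}.
\item Among sums of $n$ such independent two-point variables with a given total
variance, the expectation is largest when the variances are
equal~\citep[Lemma 4.5]{bentkus2004}. This is the hard step. Bentkus proves it
by checking the derivative criterion for Schur concavity in five separate cases.
\item The resulting binomial variable is dominated, in the same sense, by a
centered Poisson variable; see \citet{bentkus2004}, who passes to the Poisson
limit, and \citet[Proposition 2.8]{pinelis2009}.
\item After optimization in $\lambda$, the bound is at most $e^2/2$ times the
least log-concave majorant of the tail of the dominating variable; see
\citet[Theorem 3.11 and Remark 3.13]{pinelis1998} and
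\citet[Lemma 4.2]{bentkus2004}.
\end{enumerate}

\citet{kuchibhotla2024} carried these bounds over to the setting of
\citet{freedman1975}, in which the conditional variances are random and only
their sum is constrained, on the event of interest. His proof, the only one we
know of, quotes all four results above. It combines the first two in a backward
Lindeberg swapping argument, with auxiliary Bernoulli variables whose parameters
depend on the past. Our purpose is to prove the same theorem more simply, and
without quoting any of the four results.

\paragraph{On the Proof Techniques.}
There are two simplifications. The main one is that results 1--3 come from a
single observation. If two random variables have the same mean and variance, then
subtracting a quadratic from the test function does not affect their comparison.
We subtract the quadratic that interpolates the test function at the atoms of one
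of the variables, and Rolle's theorem gives the sign of what remains. For
result~2, a sum of two two-point variables has four atoms. Interpolation removes
three of them, and only the masses at the fourth need to be compared. The
derivative criterion and its case analysis are thus not needed, and neither is
the Poisson limit theorem.

The second simplification is a supermartingale that takes the place of the
swapping argument. At time $k$, we complete the current sum by $n-k$ independent
two-point steps that share the unused variance equally, and take the expected
value of the test function. \citet{kuchibhotla2024} names the lack of a simple
supermartingale as an obstacle to working with~\eqref{eq:test-function}. With
this one, the proof has the same shape as Freedman's.

The tools themselves are classical. For interpolation in moment problems, see
\citet{karlin1966} and, in the language of $3$-convex orders,
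\citet{denuit1998}. Using the value of a remaining budget as a supermartingale is
standard in gambling theory~\citep{dubins1965}; \citet{storopoli2026} recently
applied this idea to $[0,1]$-valued increments with a budget on the conditional
means. The plan of replacing one increment and then equalizing the remaining
variances is taken from \citet{kuchibhotla2024}. Our proofs of results 1 and 4
are the known short arguments, included for completeness.

\section{Simplifying the Proof of the Freedman-style Inequality}\label{sec:main}

Let $(X_i)_{i\ge1}$ be real random variables adapted to a filtration
$(\cF_i)_{i\ge0}$, such that
\begin{equation}\label{eq:assumption}
X_i\le1\quad\mbox{and}\quad \E[X_i|\cF_{i-1}]\le0\quad\mbox{almost surely, for all } i\ge1.
\end{equation}
Write $\sigma_i^2:=\E[X_i^2|\cF_{i-1}]\in[0,\infty]$. Fix $x\ge0$ and
$0<v<\infty$, and set
\[
S_k:=\sum_{i=1}^kX_i,\qquad V_k:=\sum_{i=1}^k\sigma_i^2,\qquad
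\cE_k:=\{S_k\ge x\mbox{ and }V_k\le v^2\},
\]
with $S_0=V_0=0$. For $a\ge0$, let $\Po_a\sim\mathrm{Poisson}(a)-a$, and let
$G(a)$ have the distribution
\[
\Prob(G(a)=-a)=\frac{1}{1+a},\qquad \Prob(G(a)=1)=\frac{a}{1+a}.
\]
Both variables have mean zero and variance $a$. For $w\ge0$ and $m\ge1$, let
$B_m(w)$ be a sum of $m$ independent copies of $G(w/m)$, and put $B_0(w):=0$.

The result to be proved is Theorem 2.1 of \citet{kuchibhotla2024}.

\begin{theorem}[Kuchibhotla]\label{thm:main}
Under~\eqref{eq:assumption}, for every $n\ge1$,
\begin{equation}\label{eq:finite}
\Prob\left(\bigcup_{k=1}^n\cE_k\right)
\le\inf_{\lambda\ge0}\E\left[\left(1+\frac{\lambda}{2}(B_n(v^2)-x)\right)_+^2\right]
\le\inf_{\lambda\ge0}\E\left[\left(1+\frac{\lambda}{2}(\Po_{v^2}-x)\right)_+^2\right].
\end{equation}
Furthermore, if $y\mapsto\Prob^\circ(\Po_{v^2}\ge y)$ denotes the least
log-concave majorant of the tail function of $\Po_{v^2}$, then
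\begin{equation}\label{eq:infinite}
\Prob\left(\bigcup_{k=1}^\infty\cE_k\right)
\le\inf_{\lambda\ge0}\E\left[\left(1+\frac{\lambda}{2}(\Po_{v^2}-x)\right)_+^2\right]
\le\frac{e^2}{2}\,\Prob^\circ(\Po_{v^2}\ge x).
\end{equation}
\end{theorem}

To state the lemma behind the proof, let $\cC$ be the class of differentiable
functions $f:\R\to[0,\infty)$ whose derivative is non-negative, non-decreasing,
and convex. It contains $f_\lambda$, because
$f_\lambda'(y)=\lambda(1+\lambda(y-x)/2)_+$. Write $Y\preceq Z$ if
$\E[f(Y)]\le\E[f(Z)]$ for all $f\in\cC$. \emph{The summands on each side of
$\preceq$ are always taken to be independent.} Since $\cC$ is closed under
translations $f\mapsto f(s+\cdot)$, conditioning shows that $Y\preceq Z$ implies
$Y+W\preceq Z+W$. Summands can therefore be replaced one at a time.

\begin{lemma}\label{lem:comparisons}
Let $a\ge0$.
\begin{enumerate}[label=\textup{(\roman*)}]
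\item If $X\le1$, $\E[X]\le0$, and $\E[X^2]\le a$, then $X\preceq G(a)$.
\item If $a<c<b$ and $d=a+b-c$, then $G(a)+G(b)\preceq G(c)+G(d)$.
\item $G(a)\preceq\Po_a$.
\end{enumerate}
\end{lemma}

These statements are the cases of results 1--3 of
Section~\ref{sec:introduction} that involve one or two summands. They follow by
interpolating $f$ at the nodes
\[
(-a,\,-a,\,1),\qquad (1-b,\,1-a,\,2),\qquad\mbox{and}\qquad(-a,\,1,\,1),
\]
respectively. We have not found this proof of (ii) in the literature.

Theorem~\ref{thm:main} is deduced from the lemma in
Section~\ref{appsec:theorem}, and the lemma is proved in
Section~\ref{appsec:lemma}. The only martingale result used is Ville's
inequality~\citep{ville1939}: a non-negative supermartingale $(M_k)$ satisfies
$\Prob(M_k\ge1\mbox{ for some }k)\le\E[M_0]$.

\section{Comments on Other Test Functions and Unbounded Horizons}\label{sec:comments}

The supermartingale in Section~\ref{appsec:theorem} is constructed for every
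$f\in\cC$. Choosing $f(y)=e^{\lambda(y-x)}$ in place of $f_\lambda$ gives
\[
\Prob\left(\bigcup_{k=1}^n\cE_k\right)\le\inf_{\lambda\ge0}\E\left[e^{\lambda(B_n(v^2)-x)}\right],
\]
which is the refinement of Freedman's inequality due to \citet{fan2012}. The
exponential bound and its improvement therefore have the same proof.

If only the time-uniform bound~\eqref{eq:infinite} is wanted, part (ii) of
Lemma~\ref{lem:comparisons} can be skipped. For $X$ as in (i) and $w\ge a$, parts
(i) and (iii) give $X+\Po_{w-a}\preceq\Po_w$. Put
$U(s,w):=\E[f_\lambda(s+\Po_w)]$ for $w\ge0$, and $U(s,w):=0$ otherwise. Step~2
of Section~\ref{appsec:theorem} then shows that $U(S_k,v^2-V_k)$, $k\ge0$, is a
non-negative supermartingale, with no horizon in its definition. If $f_\lambda$
is replaced by $e^{\lambda(y-x)}$, then on $\{V_k\le v^2\}$ this process is a
constant multiple of Freedman's supermartingale
$\exp(\lambda S_k-(e^\lambda-1-\lambda)V_k)$.

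\begin{thebibliography}{}

\bibitem[Bentkus, 2004]{bentkus2004}
Bentkus, V. (2004).
\newblock On {H}oeffding's inequalities.
\newblock {\em The Annals of Probability}, 32(2):1650--1673.

\bibitem[Denuit et~al., 1998]{denuit1998}
Denuit, M., Lef\`evre, C., and Shaked, M. (1998).
\newblock The $s$-convex orders among real random variables, with applications.
\newblock {\em Mathematical Inequalities \& Applications}, 1:585--613.

\bibitem[Dubins and Savage, 1965]{dubins1965}
Dubins, L.~E. and Savage, L.~J. (1965).
\newblock {\em How to Gamble If You Must: Inequalities for Stochastic Processes}.
\newblock McGraw-Hill.

\bibitem[Fan et~al., 2012]{fan2012}
Fan, X., Grama, I., and Liu, Q. (2012).
\newblock Hoeffding's inequality for supermartingales.
\newblock {\em Stochastic Processes and their Applications}, 122(10):3545--3559.

\bibitem[Freedman, 1975]{freedman1975}
Freedman, D.~A. (1975).
\newblock On tail probabilities for martingales.
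\newblock {\em The Annals of Probability}, 3(1):100--118.

\bibitem[Karlin and Studden, 1966]{karlin1966}
Karlin, S. and Studden, W.~J. (1966).
\newblock {\em Tchebycheff Systems: With Applications in Analysis and Statistics}.
\newblock Interscience.

\bibitem[Kuchibhotla, 2024]{kuchibhotla2024}
Kuchibhotla, A.~K. (2024).
\newblock On the missing factor in some concentration inequalities for martingales.
\newblock arXiv preprint, December 2024.

\bibitem[Pinelis, 1998]{pinelis1998}
Pinelis, I. (1998).
\newblock Optimal tail comparison based on comparison of moments.
\newblock In {\em High Dimensional Probability}, Progress in Probability 43,
pages 297--314. Birkh\"auser.

\bibitem[Pinelis, 2006]{pinelis2006}
Pinelis, I. (2006).
\newblock Binomial upper bounds on generalized moments and tail probabilities of
(super)martingales with differences bounded from above.
\newblock In {\em High Dimensional Probability}, IMS Lecture Notes--Monograph
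Series 51, pages 33--52.

\bibitem[Pinelis, 2009]{pinelis2009}
Pinelis, I. (2009).
\newblock On the {B}ennett--{H}oeffding inequality.
\newblock arXiv:0902.4058. Journal version: {\em Annales de l'IHP Probabilit\'es
et Statistiques}, 50:15--27, 2014.

\bibitem[Storopoli, 2026]{storopoli2026}
Storopoli, J. (2026).
\newblock Sharp tail bounds for adapted sums in terms of their compensators.
\newblock arXiv:2612.33035.

\bibitem[Talagrand, 1995]{talagrand1995}
Talagrand, M. (1995).
\newblock The missing factor in {H}oeffding's inequalities.
\newblock {\em Annales de l'IHP Probabilit\'es et Statistiques}, 31:689--702.

\bibitem[Ville, 1939]{ville1939}
Ville, J. (1939).
\newblock {\em \'Etude critique de la notion de collectif}.
\newblock Gauthier-Villars.

\end{thebibliography}

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
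\renewcommand{\theHsection}{S.\arabic{section}}
\renewcommand{\theHequation}{E.\arabic{equation}}
\begin{center}
\Large {\bf Supplement to ``On a Short Proof of Freedman's Inequality with the Missing Factor''}
\end{center}

\begin{abstract}
Theorem~\ref{thm:main} and Lemma~\ref{lem:comparisons} are proved here in full.
\end{abstract}

\section{Proof of Theorem~\ref{thm:main}}\label{appsec:theorem}

Throughout, (i)--(iii) refer to the parts of Lemma~\ref{lem:comparisons}.

\paragraph{Step 1: one increment.}
Suppose $X\le1$, $\E[X]\le0$, and $a:=\E[X^2]\le w<\infty$. We claim that
\begin{equation}\label{eq:one-step}
X+B_{m-1}(w-a)~\preceq~B_m(w)\quad\mbox{for all}\quad m\ge1.
\end{equation}
For $m=1$, this is (i) with $w$ in place of $a$. For $m\ge2$, use (i) to replace
$X$ by $G(a)$. This leaves $m$ independent two-point summands whose variances
have average $c:=w/m$. Unless all these variances equal $c$, one is below $c$ and
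another is above $c$, and (ii) changes one of the two to $c$ while keeping their
sum. After at most $m$ such moves all the variances equal $c$, which
proves~\eqref{eq:one-step}.

\paragraph{Step 2: the supermartingale.}
Fix $f\in\cC$. Put $U_m(s,w):=\E[f(s+B_m(w))]$ for $w\ge0$, and $U_m(s,w):=0$ for
$-\infty\le w<0$. We claim that
\[
M_k:=U_{n-k}(S_k,\,v^2-V_k),\qquad 0\le k\le n,
\]
is a non-negative supermartingale. It is adapted, and $0\le M_k\le f(n)$. For
$1\le k\le n$, the variables $s:=S_{k-1}$, $w:=v^2-V_{k-1}$, and $a:=\sigma_k^2$
are $\cF_{k-1}$-measurable. On $\{a>w\}$, we have $M_k=0\le M_{k-1}$. On
$\{a\le w\}$, apply~\eqref{eq:one-step} to the conditional distribution of $X_k$
given $\cF_{k-1}$, with the test function $f(s+\cdot)$. This gives
\[
\E[M_k|\cF_{k-1}]=\E[U_{n-k}(s+X_k,\,w-a)|\cF_{k-1}]\le U_{n-k+1}(s,w)=M_{k-1},
\]
as claimed.

\paragraph{Step 3: the binomial and Poisson bounds.}
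Take $f=f_\lambda$ with $\lambda\ge0$. Each $B_m(w)$ has mean zero, so on $\cE_k$
Jensen's inequality gives $M_k\ge f_\lambda(S_k)\ge1$. By Ville's inequality,
\[
\Prob\left(\bigcup_{k=1}^n\cE_k\right)\le M_0=\E[f_\lambda(B_n(v^2))]\le\E[f_\lambda(\Po_{v^2})].
\]
The last inequality is (iii), applied to each of the $n$ summands, since a sum of
$n$ independent copies of $\Po_{v^2/n}$ is distributed as $\Po_{v^2}$. Taking the
infimum over $\lambda$ proves~\eqref{eq:finite}. Letting $n\to\infty$ on the left
proves the first inequality in~\eqref{eq:infinite}.

\paragraph{Step 4: the constant $e^2/2$.}
Write $Q(y):=\Prob^\circ(\Po_{v^2}\ge y)\in(0,1]$. The concave function $\log Q$
has a supporting line at $x$, so there is a $\lambda\in\R$ such that
\[
\Prob(\Po_{v^2}\ge y)\le Q(y)\le Q(x)e^{-\lambda(y-x)}\quad\mbox{for all}\quad y\in\R.
\]
If $\lambda\le0$, the choice $y=-v^2<x$ gives $Q(x)\ge1=\E[f_0(\Po_{v^2})]$. If
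$\lambda>0$, the substitution $u=\lambda(y-x)$ gives
\[
\E[f_\lambda(\Po_{v^2})]=\int_{\R}f_\lambda'(y)\,\Prob(\Po_{v^2}\ge y)\,dy
\le Q(x)\int_{-2}^\infty\left(1+\frac u2\right)e^{-u}\,du=\frac{e^2}{2}\,Q(x).
\]
In either case the second inequality in~\eqref{eq:infinite} holds. \qed

\section{Proof of Lemma~\ref{lem:comparisons}}\label{appsec:lemma}

\begin{lemma}\label{lem:sign}
Let $f:\R\to\R$ have a convex derivative, and let $z_1\le z_2\le z_3$ with
$z_1<z_3$. Let $q$ be the polynomial of degree at most two that agrees with $f$
at these nodes, with $q'=f'$ at a repeated node. Then $h:=f-q$ satisfies
\[
h\le0\quad\mbox{on}\quad(-\infty,z_1]\cup[z_2,z_3],\qquad
h\ge0\quad\mbox{on}\quad[z_1,z_2]\cup[z_3,\infty).
\]
\end{lemma}
\begin{proof}
By Rolle's theorem, and the condition at a repeated node if there is one, $h'$
vanishes at two points $y_1<y_2$ with $z_1\le y_1\le z_2\le y_2\le z_3$. Since
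$h'$ is convex, it is non-positive between these points and non-negative
elsewhere. Thus $h$ is non-decreasing on $(-\infty,y_1]$, non-increasing on
$[y_1,y_2]$, and non-decreasing on $[y_2,\infty)$. These three intervals contain
the zeros $z_1$, $z_2$, $z_3$ of $h$, respectively, and the stated signs follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comparisons}]
Fix $f\in\cC$. In each part, $q$ and $h$ are as in Lemma~\ref{lem:sign}.

\medskip\noindent(i) Take the nodes $-a,-a,1$. Then $f\le q$ on $(-\infty,1]$, and
\[
q(y)=f(-a)+f'(-a)(y+a)+\kappa(y+a)^2,
\]
where $\kappa\ge0$ because $q(1)=f(1)$ and $f$ is convex. As $f'(-a)\ge0$ and
$a\ge0$, the coefficients of $y$ and $y^2$ in $q$ are non-negative. Hence
\[
\E[f(X)]\le\E[q(X)]\le\E[q(G(a))]=\E[f(G(a))].
\]

\medskip\noindent(ii) Take the nodes $1-b,\,1-a,\,2$. The sums
\begin{align*}
Y&:=G(a)+G(b)\in\{-a-b,\;1-b,\;1-a,\;2\},\\
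Z&:=G(c)+G(d)\in\{-a-b,\;1-d,\;1-c,\;2\}
\end{align*}
both have mean zero and variance $a+b$. So $\E[q(Y)]=\E[q(Z)]$, and it suffices
to show that $\E[h(Y)]\le\E[h(Z)]$. The function $h$ vanishes at the three nodes.
It is non-negative at $1-c$ and $1-d$, which lie between the first two nodes, and
it is non-positive at $-a-b<1-b$. Since
$(1+c)(1+d)-(1+a)(1+b)=(c-a)(b-c)>0$, we conclude that
\[
\E[h(Y)]=\frac{h(-a-b)}{(1+a)(1+b)}\le\frac{h(-a-b)}{(1+c)(1+d)}\le\E[h(Z)].
\]

\medskip\noindent(iii) Take the nodes $-a,1,1$. Then $q\le f$ on $[-a,\infty)$,
which contains all the values of $\Po_a$. Because $G(a)$ and $\Po_a$ have the
same mean and variance,
\[
\E[f(G(a))]=\E[q(G(a))]=\E[q(\Po_a)]\le\E[f(\Po_a)].\qedhere
\]
\end{proof}

\end{document}
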